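\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{Contraction analysis of bimodal Filippov systems\\ via backward differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the contraction theorem of Fiore, Hogan
and di Bernardo for bimodal Filippov systems. The theorem assumes that, in one
norm, each mode is contracting on its own side of the switching manifold, and
that on the manifold the jump of the vector field times the normal has zero
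matrix measure. It concludes that the system is incrementally exponentially
stable in every forward-invariant $K$-reachable set. We compare two nearby
solutions directly, cutting the segment between them at one suitably chosen
point and estimating their distance by a backward difference. Crossing, sliding
and tangency are covered by the same computation. The norm is arbitrary, the
manifold may be curved, the set need not be convex, and the rate and constant
are the original ones. Right uniqueness of solutions becomes a consequence
instead of an assumption.
\end{abstract}

\noindent\emph{Key words:} contraction theory, incremental stability, Filippov
systems, matrix measures

\section{Introduction}

A dynamical system is incrementally stable when its trajectories approach one
another \citep{angeli}. For a smooth system, contraction theory provides a
convenient test: it suffices that a matrix measure of the Jacobian be uniformly
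negative on a forward-invariant $K$-reachable set
\citep{lohmiller,russo,aminzare}. In this paper we are concerned with
\emph{bimodal Filippov systems}, whose vector field jumps across a hypersurface
$\Sigma$ \citep{filippov}. Their solutions can cross $\Sigma$, touch it or slide
along it, and the classical test does not apply.

Several extensions of the test are available. Piecewise affine (PWA) systems
were treated with quadratic Lyapunov functions by \citet{pavlov}, and continuous
piecewise smooth systems by \citet{dibernardo}. The result for nonlinear
discontinuous bimodal systems in an arbitrary norm is due to
\citet[Theorem~6]{fiore}. Their proof replaces $\Sigma$ by a thin layer and
applies the theorem of \citet{dibernardo} to the regularized system. It then
compares the regularized solutions with the Filippov solutions by singular
perturbation theory, and lets the width of the layer tend to zero. Right
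uniqueness is assumed, and the comparison requires that the two modes are never
tangent to $\Sigma$ at the same point. The recent extension to several modes by
\citet{liu}, in weighted Euclidean norms, follows the same route.
\citet{burden} use saltation matrices instead, but assume transversal switching
and exclude sliding.

Here we prove the theorem of \citet{fiore} directly. The difference $v$ of two
nearby solutions satisfies $\dot v=Mv+a$, where $M$ is an average of Jacobians
and $a$ is a multiple of the jump at one point of $\Sigma$. If that point is
chosen correctly, the term $a$ can be absorbed into $M$ without increasing the
matrix measure, up to a limiting case that follows by continuity. No
approximating system, sliding vector field or earlier contraction theorem is
used.

The ingredients have classical antecedents. Estimating the distance between two
solutions by a one-sided Lipschitz inequality is a standard way to prove
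uniqueness \citep[\S10]{filippov}; see \citet{aminzare} and \citet{davydov} for
its role in non-Euclidean contraction theory. The argument closest to ours is
that of \citet{pavlov}, who cut segments at the switching hyperplanes of PWA
systems and work in Euclidean norms. Backward differences of a norm come from
the theory of accretive operators \citep{kato}, and moving a connecting curve
with the flow is the usual last step in the smooth case \citep{russo}. What we
add is Lemma~\ref{lem:rank1} and the choice of the cutting point in
Lemma~\ref{lem:local}. Together they let these ideas handle nonsmooth norms,
curved manifolds and sliding at once.

\section{Mathematical preliminaries and background}

\subsection{Matrix measures}

Let $|\cdot|$ be any norm on $\R^n$ and $\|\cdot\|$ the induced matrix norm. The
\emph{matrix measure}
\[
\mu(A):=\lim_{k\to0^+}\frac{\|I+kA\|-1}{k}
\]
is subadditive and positively homogeneous, and $\mu(A)\le\|A\|$ \citep{desoer}.
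We also need the standard lower bound
\begin{equation}\label{eq:lower}
|v-\tau Av|\ge\big(1-\tau\mu(A)\big)|v|,\qquad v\in\R^n,\ \tau\ge0.
\end{equation}
To see it, take norms in $(1+k)v=(I+kA)v+k(v-Av)$, which gives
$k|v-Av|\ge(1+k-\|I+kA\|)|v|$. Then divide by $k$, let $k\to0^+$ and replace $A$
by $\tau A$.

The next lemma is all that we need to know about matrices of rank one.

\begin{lemma}\label{lem:rank1}
Let $a$ be a column vector and $\nu\neq0$ a row vector with $\mu(a\nu)\le0$. If
$\nu v\ge0$, then for every matrix $M$ and every $\tau\ge0$
\begin{equation}\label{eq:rank1}
|v-\tau(Mv+a)|\ge\big(1-\tau\mu(M)\big)|v|.
\end{equation}
\end{lemma}

\begin{proof}
If $\nu v>0$, apply \eqref{eq:lower} to $A=M+a\nu/(\nu v)$, which satisfies
$Av=Mv+a$ and $\mu(A)\le\mu(M)$. Both sides of \eqref{eq:rank1} are continuous
in $v$, so the inequality extends from the open half-space $\nu v>0$ to its
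closure.
\end{proof}

\subsection{Filippov systems}

Let $U\subseteq\R^n$ be open, $f^\pm\in C^1(U,\R^n)$ and $H\in C^1(U,\R)$.
Suppose that the row vector $\nabla H$ does not vanish on the \emph{switching
manifold} $\Sigma:=\{x\in U:H(x)=0\}$. We consider the system
\begin{equation}\label{eq:system}
\dot x=\begin{cases}
f^+(x) & \text{if } x\in\cS^+:=\{x\in U:H(x)>0\},\\
f^-(x) & \text{if } x\in\cS^-:=\{x\in U:H(x)<0\},
\end{cases}
\end{equation}
and write $\bar\cS^\pm=\cS^\pm\cup\Sigma$. For $\lambda\in[0,1]$ put
\[
f_\lambda:=\lambda f^++(1-\lambda)f^-,\qquad
J_\lambda:=\frac{\partial f_\lambda}{\partial x},\qquad
\Delta f:=f^+-f^-.
\]
The weights \emph{admissible} at $x$ are $\lambda=1$ if $x\in\cS^+$,
$\lambda=0$ if $x\in\cS^-$, and all $\lambda\in[0,1]$ if $x\in\Sigma$. Thus an
admissible weight satisfies
\begin{equation}\label{eq:sign}
(\lambda-\lambda')H(x)\ge0\qquad\forall\lambda'\in[0,1].
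\end{equation}
A \emph{solution} in the sense of Filippov is a locally absolutely continuous
curve $x(t)$ in $U$ such that, for almost every $t$, we have
$\dot x(t)=f_\lambda(x(t))$ for some $\lambda$ admissible at $x(t)$. This
definition includes sliding motion.

\subsection{Incremental stability}

We call $\cC\subseteq U$ \emph{forward invariant} if from each of its points
there is a solution defined for all $t\ge t_0$, and solutions that start in
$\cC$ remain there.

\begin{definition}[\citealp{russo}]
A set $\cC$ is \emph{$K$-reachable} if each pair $x_0,y_0\in\cC$ is joined by a
$C^1$ curve $\gamma:[0,1]\to\cC$ with $|\gamma'(r)|\le K|y_0-x_0|$ for all $r$.
\end{definition}

\begin{definition}
System \eqref{eq:system} is \emph{incrementally exponentially stable} in a
forward-invariant set $\cC$, with rate $c>0$ and constant $K$, if any two
solutions starting in $\cC$ at time $t_0$ obey
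\begin{equation}\label{eq:ies}
|y(t)-x(t)|\le K e^{-c(t-t_0)}|y(t_0)-x(t_0)|\qquad\forall t\ge t_0.
\end{equation}
\end{definition}

\section{Contracting Filippov systems}

In this section we prove the main result, Theorem~\ref{thm:main}. Its hypotheses
are that, for some norm and some constants $c_1,c_2>0$,
\begin{align}
\mu\Big(\frac{\partial f^+}{\partial x}(x)\Big)&\le-c_1
   &&\forall x\in\bar\cS^+,\label{eq:c1}\\
\mu\Big(\frac{\partial f^-}{\partial x}(x)\Big)&\le-c_2
   &&\forall x\in\bar\cS^-,\label{eq:c2}\\
\mu\big(\Delta f(x)\,\nabla H(x)\big)&=0
   &&\forall x\in\Sigma.\label{eq:c3}
\end{align}
Set $c:=\min\{c_1,c_2\}$. Since $\mu$ is convex, \eqref{eq:c1} and \eqref{eq:c2}
give
\begin{equation}\label{eq:adm}
\mu(J_\lambda(x))\le-c\qquad\text{whenever $\lambda$ is admissible at $x$.}
\end{equation}
We first compare solutions that start close to each other.

\begin{lemma}\label{lem:local}
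Assume \eqref{eq:c1}--\eqref{eq:c3}. Let $x$ be a solution on $[t_0,T]$ and let
$0<\bar c<c$. There is $\delta>0$ such that every solution $y$ on $[t_0,T]$ with
$|y(t_0)-x(t_0)|<\delta$ satisfies
\[
|y(T)-x(T)|\le e^{-\bar c(T-t_0)}|y(t_0)-x(t_0)|.
\]
\end{lemma}

\begin{proof}
By compactness and uniform continuity, choose $\delta>0$ so that the closed
$\delta$-neighbourhood $N$ of $x([t_0,T])$ lies in $U$ and
\begin{equation}\label{eq:uc}
\|J_\lambda(p)-J_\lambda(q)\|\le c-\bar c
\qquad\text{for } p,q\in N,\ |p-q|\le\delta,\ \lambda\in[0,1].
\end{equation}
The functions $v:=y-x$ and $\rho:=|v|$ are absolutely continuous. So for almost
every $t\in(t_0,T)$ the derivative $\dot\rho$ exists, and $\dot x=f_\alpha(x)$,
$\dot y=f_\beta(y)$ with $\alpha$ admissible at $x$ and $\beta$ admissible at
$y$. Fix such a $t$ with $\rho(t)<\delta$. The segment from $x=x(t)$ to
$y=y(t)$ then lies in $N$.

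Cut this segment at a point $z=x+sv$, with $s\in[0,1]$ to be chosen. Then
\[
\dot v=\big[f_\alpha(z)-f_\alpha(x)\big]+\big[f_\beta(y)-f_\beta(z)\big]
       +\big[f_\beta(z)-f_\alpha(z)\big]=Mv+a,
\]
where
\[
M:=\int_0^sJ_\alpha(x+rv)\,dr+\int_s^1J_\beta(x+rv)\,dr,
\qquad a:=(\beta-\alpha)\Delta f(z).
\]
By \eqref{eq:uc}, $M$ is within $c-\bar c$ of $sJ_\alpha(x)+(1-s)J_\beta(y)$,
whose measure is at most $-c$ by \eqref{eq:adm}. Hence $\mu(M)\le-\bar c$ for
every choice of $s$. We claim that
\begin{equation}\label{eq:back}
|v-\tau\dot v|\ge(1+\tau\bar c)|v|\qquad\forall\tau\ge0.
\end{equation}

If $\alpha=\beta$, then $a=0$ and the claim follows from \eqref{eq:lower}. If
$\alpha\ne\beta$, consider $g(r):=(\beta-\alpha)H(x+rv)$. By \eqref{eq:sign} we
have $g(0)\le0\le g(1)$, so we can choose $s$ with
\[
g(s)=0,\qquad g'(s)\ge0.
\]
(Either $s=0$ works, or $g$ is negative immediately to the right of $0$ and its
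first zero in $(0,1]$ works.) Then $z\in\Sigma$, and the nonzero row vector
$\nu:=(\beta-\alpha)\nabla H(z)$ satisfies
\[
\nu v=g'(s)\ge0,\qquad
\mu(a\nu)=(\beta-\alpha)^2\mu\big(\Delta f(z)\nabla H(z)\big)=0
\]
by \eqref{eq:c3}. Lemma~\ref{lem:rank1} now gives \eqref{eq:back}.

Since $\rho(t-\tau)=|v-\tau\dot v|+o(\tau)$, inequality \eqref{eq:back} yields
\[
\dot\rho(t)=\lim_{\tau\to0^+}\frac{\rho(t)-\rho(t-\tau)}{\tau}
\le-\bar c\,\rho(t).
\]
Thus $e^{\bar ct}\rho(t)$ is nonincreasing for as long as $\rho<\delta$. As
$\rho(t_0)<\delta$, there can be no first time at which $\rho=\delta$, and the
monotonicity holds on all of $[t_0,T]$.
\end{proof}

\begin{theorem}[{\citealp[Theorem~6]{fiore}}]\label{thm:main}
Suppose that \eqref{eq:c1}--\eqref{eq:c3} hold for some norm and some
$c_1,c_2>0$. Then system \eqref{eq:system} is incrementally exponentially
stable, with rate $c=\min\{c_1,c_2\}$ and constant $K$, in every
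forward-invariant set $\cC\subseteq U$ that is $K$-reachable in this norm.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:local} with $y(t_0)=x(t_0)$ shows that solutions are unique in
forward time. Fix $T>t_0$ and $0<\bar c<c$, and join $x(t_0)$ to $y(t_0)$ by a
curve $\gamma$ as in the definition of $K$-reachability. Let $\Phi(r)$ be the
value at time $T$ of the solution starting from $\gamma(r)$, and put
$L:=Ke^{-\bar c(T-t_0)}|y(t_0)-x(t_0)|$. For each $r\in[0,1]$,
Lemma~\ref{lem:local} applied to that solution gives
\[
|\Phi(r')-\Phi(r)|\le e^{-\bar c(T-t_0)}|\gamma(r')-\gamma(r)|\le L|r'-r|
\qquad\text{for all $r'$ near $r$.}
\]
In particular $\Phi$ is continuous, so there is a largest $r\in[0,1]$ with
$|\Phi(r)-\Phi(0)|\le Lr$. If this $r$ were less than $1$, the last display and
the triangle inequality would produce a larger one. Hence
$|y(T)-x(T)|=|\Phi(1)-\Phi(0)|\le L$. Letting $\bar c\to c$ proves
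\eqref{eq:ies}.
\end{proof}

\begin{remark}
If $\cC$ is open or convex, it suffices to check \eqref{eq:c1}--\eqref{eq:c3} at
points of $\cC$, as is done in Example~2 of \citet{fiore}. In the open case,
replace $U$ by $\cC$. In the convex case, note that the proof uses these
conditions only at the points $x$, $y$ and $z$, all of which lie in $\cC$.
\end{remark}

The following examples explain two choices made in the proof.

\paragraph{Example 1}
The difference is taken backward because the forward counterpart of
Lemma~\ref{lem:rank1} is false. In the $\ell_1$-norm, take $M=0$,
$a=[-1\;\;{-3}]^T$, $\nu=[0\;\;1]$ and $v=[-1\;\;0]^T$. Then $\mu(a\nu)=0$ and
$\nu v=0$, yet $|v+\tau a|=1+4\tau$ increases with $\tau\ge0$. On the other hand
$|v-\tau a|=|1-\tau|+3\tau\ge|v|$, in agreement with \eqref{eq:rank1}. The case
$\nu v=0$ cannot be ignored, since it arises when both solutions slide on a
switching hyperplane.

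\paragraph{Example 2}
A regularized system need not inherit the matrix measure bound. Take $U=\cC=\R$,
$H(x)=x$, $f^+(x)=1-x$ and $f^-(x)=1-5x$, so that Theorem~\ref{thm:main} applies
with $c=K=1$. Interpolating between the modes with the weight
$\lambda=(1+x/\varepsilon)/2$ in the layer $|x|<\varepsilon$ gives the vector
field $1-3x+2x^2/\varepsilon$. Its derivative is positive for
$3\varepsilon/4<x<\varepsilon$, however small $\varepsilon$ is. A proof by
regularization must therefore justify the passage between conditions in the
layer and conditions on $\Sigma$ alone. The proof above has no such step.

\section{Application to PWA systems}

For affine modes the local argument is already global. Consider
\begin{equation}\label{eq:pwa}
\dot x=\begin{cases}
A_1x+b_1+Bu(t) & \text{if } h^Tx>0,\\
A_2x+b_2+Bu(t) & \text{if } h^Tx<0,
\end{cases}
\end{equation}
on $\R^n$, where $h\ne0$ and $u$ is locally integrable. Write
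$\Delta A:=A_1-A_2$ and $\Delta b:=b_1-b_2$.

\begin{proposition}\label{prop:pwa}
Suppose that $\mu(A_1)\le-c$ and $\mu(A_2)\le-c$ for some $c>0$, and that
$\mu\big((\Delta Ax+\Delta b)h^T\big)\le0$ whenever $h^Tx=0$. Then any two
solutions of \eqref{eq:pwa} with the same input satisfy \eqref{eq:ies} with
$K=1$.
\end{proposition}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:local}. The input cancels in $\dot v$, and
Lemma~\ref{lem:rank1} requires only $\mu(a\nu)\le0$. The Jacobians are constant,
so \eqref{eq:uc} holds with $\bar c=c$ for every $\delta$.
\end{proof}

By subadditivity, the last hypothesis holds if
$\mu(\Delta Axh^T)=\mu(\Delta bh^T)=0$ on $\Sigma$. For the relay feedback system
$\dot x=Ax-b\,\mathrm{sgn}(h^Tx)$, the hypotheses reduce to $\mu(A)\le-c$ and
$\mu(-bh^T)\le0$. This recovers the criteria of \citet{fiore} for both classes.

\section{Conclusions}

We proved the contraction theorem for bimodal Filippov systems using only
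elementary properties of matrix measures and one-variable calculus. The
condition on the switching manifold enters through a single inequality on a
half-space, applied at one point of the segment joining two solutions. Because
this inequality also holds on the boundary of the half-space, sliding and
tangency need no separate treatment, and nothing has to be known about how often
a solution meets the switching manifold.

\end{document}
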